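# Inference on the Number of Factors in Generalized Latent Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing inference theory for generalized latent factor models takes the number of factors as known. We give a test of this assumption with an explicit limiting null distribution. The statistic is the squared largest singular value of the $N\times J$ matrix of Pearson residuals from the joint maximum likelihood fit, divided by the Pearson dispersion estimate. For binary, count, Gaussian and mixed responses, we prove that it has a Tracy–Widom limit that does not depend on the factors, the loadings or the response distributions. The result holds whenever $\max(N,J)\le\min(N,J)^{2-c}$ for some $c>0$. We also compute the shift that the incidental parameters produce at the spectral edge. Without the dispersion correction, the test is valid when $J\le N\ll J^{5/3}$, and its size can tend to one when $N\gg J^{5/3}$. The corrected test detects an additional random factor whose entries have order $(NJ)^{-1/4}$, and no test improves this order.

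## 1 Introduction

Generalized latent factor models describe the responses of $N$ subjects to $J$ items through a low-rank matrix of natural parameters. They include multidimensional item response models for binary data and Poisson factor models for counts. In large arrays they are often fitted by joint maximum likelihood, which treats both factors and loadings as parameters (Chen, Li and Zhang, 2019; Wang, 2022). Cui and Xu (2025) derived the limiting distributions of these estimators under the identifiability conditions used in applications, assuming $\sqrt N/J\to0$ for the loadings. All of those conditions, and the resulting confidence intervals, presuppose the number of factors $K$. Cui and Xu leave inference on $K$ open, and it is the subject of this article.

For Gaussian responses, the likelihood ratio statistic for one more factor is the largest eigenvalue of the residual Gram matrix. Its null behavior is described by the Tracy–Widom law (Johnstone, 2001). The counterpart for discrete responses is principal component analysis of standardized residuals. This is a familiar diagnostic in item response theory, where it has been calibrated by simulation and rules of thumb (Linacre, 1998; Chou and Wang, 2010).

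If the residuals were computed at the true parameters, random matrix universality would give the same limit. Estimating about $K(N+J)$ parameters creates three obstacles. First, the error in the fitted means has the same order of spectral norm as the noise, and it depends on that noise. It could therefore create an outlying singular value. Second, estimating the variances produces a full-rank perturbation. When $N\asymp J$, its relative size is $J^{-1/2}$, whereas the fluctuation to be described has relative size $J^{-2/3}$. Third, when $N\gg J$, second-order estimation effects accumulate over subjects and move the spectral edge.

### 1.1 Overview of Contribution

1. **Null distribution.** Theorem 1 proves a Tracy–Widom limit for the dispersion-corrected statistic. It uses the ordinary maximum likelihood fit, with no sample splitting and no distributional assumption on the factors. Up to an arbitrarily small power, it covers the whole range $\sqrt N\ll J\ll N^2$.

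2. **A sharp threshold for the uncorrected statistic.** Theorem 2 shows that, at the Tracy–Widom scale, estimation only shifts the leading residual eigenvalues by an explicit constant of order at most $N/J$. The shift becomes visible at $N\asymp J^{5/3}$. Residual principal component analysis can therefore report a spurious factor at sample sizes where confidence intervals for loadings remain valid.

3. **Power and selection.** Theorem 3 shows that the test detects a weak random factor at the optimal order of signal strength. Sequential testing selects $K$ with a prescribed limiting probability of overestimation.

The proof measures each perturbation relative to the distance from the spectral edge. Integration by parts shows that the full-rank perturbation is small in this sense. For the error in the fitted means, we use the fact that subtracting it *twice* is, up to a small error, an orthogonal transformation of the noise.

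### 1.2 Related Work

Information criteria for $K$ were developed by Bai and Ng (2002) for linear models and by Chen and Li (2022) for generalized latent factor models. Suzuki (2026) studies the singular BIC for item response models. These are selection rules rather than calibrated tests. The guarantee of Chen and Li concerns factors whose singular values have larger order than $\sqrt{N\vee J}$, while the factor in Theorem 3 has singular value of order $(NJ)^{1/4}$. Huang and Gu (2026) develop inference for factors and loadings with missing data.

The closest distributional results concern other models. Onatski (2009) gives a Tracy–Widom-based test for linear factor models. Bickel and Sarkar (2016) and Lei (2016) treat standardized residuals in Erdős–Rényi and stochastic block models, where the number of continuous parameters is small compared with the number of nodes. Lubold, Liu and McCormick (2021) propose spectral tests for more general network models. Pillai and Yin (2012) treat the data-dependent scaling in sample correlation matrices, and Landa, Zhang and Kluger (2022) obtain the Marchenko–Pastur law for rescaled count matrices. We know of no earlier proof of the edge law for joint maximum likelihood residuals in a nonlinear factor model, or of the $J^{5/3}$ threshold.

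Several ingredients are borrowed. We use the local laws and edge universality of Bloemendal et al. (2014, 2016). Our shift has the form of the correction that McCullagh (1985) found for Pearson's statistic in generalized linear models. The low-rank argument is related to eigenvalue sticking (Knowles and Yin, 2013), and the two-resolvent estimates to Cipolloni, Erdős and Schröder (2021). The interpolation in Lemma 5 follows ideas of Brailovskaya and van Handel (2024). The testing lower bound is a second-moment argument of the kind used by Perry et al. (2018).

Section 2 defines the model and the test, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The entrywise product is $A\circ B$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Coordinate vectors are denoted by $e_i$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. The Tracy–Widom law for real symmetric matrices is $\mathrm{TW}_1$.

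## 2 Model Setup and Test Statistic

### 2.1 Model Setup

The responses $Y_{ij}$ are independent, with densities proportional to
$$
\exp\{y\eta_{ij}-b_{ij}(\eta_{ij})\},\qquad \eta_{ij}=f_i^\top\lambda_j .
$$
The factors $f_i\in\mathbb R^K$ and the loadings $\lambda_j\in\mathbb R^K$ are nonrandom. They form the rows of $F$ and $\Lambda$, and we put $\Theta^*=F\Lambda^\top$. Intercepts, if present, are counted as additional factors.

The variance, skewness and excess kurtosis of $Y_{ij}$ are
$$
w_{ij}=b_{ij}''(\eta_{ij}),\qquad
\gamma_{3,ij}=\frac{b_{ij}'''(\eta_{ij})}{w_{ij}^{3/2}},\qquad
\gamma_{4,ij}=\frac{b_{ij}''''(\eta_{ij})}{w_{ij}^{2}}.
$$
We collect them in matrices $w,\gamma_3,\gamma_4$, whose powers are taken entrywise. The unobserved noise matrix $Z$ has entries $Z_{ij}=\{Y_{ij}-b_{ij}'(\eta_{ij})\}/\sqrt{w_{ij}}$.

### 2.2 Maximum Likelihood Residuals

For a candidate number of factors $k$, let
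$$
\hat\Theta_k\in\mathop{\arg\max}_{\operatorname{rank}\Theta\le k,\ \|\Theta\|_{\max}\le D}\ \ell(\Theta),
\qquad
\ell(\Theta)=\sum_{i,j}\{Y_{ij}\Theta_{ij}-b_{ij}(\Theta_{ij})\}, \tag{1}
$$
where $D$ is a fixed constant. Define the Pearson residuals and the dispersion estimate by
$$
(\hat Z_k)_{ij}=\frac{Y_{ij}-b_{ij}'(\hat\Theta_{k,ij})}{b_{ij}''(\hat\Theta_{k,ij})^{1/2}},
\qquad
\hat\omega_k=\frac{\|\hat Z_k\|_F^2}{(N-k)(J-k)}.
$$
Put
$$
\mu=(\sqrt N+\sqrt J)^2,\qquad
\sigma=(\sqrt N+\sqrt J)(N^{-1/2}+J^{-1/2})^{1/3}.
$$
The test statistic is
$$
T_k=\frac{\|\hat Z_k\|^2/\hat\omega_k-\mu}{\sigma}. \tag{2}
$$
We reject the hypothesis of $k$ factors when $T_k$ exceeds the upper $\alpha$-quantile $t_\alpha$ of $\mathrm{TW}_1$. The statistic depends only on the fitted product of factors and loadings, so it does not depend on the choice of identifiability condition.

## 3 Theoretical Results

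**Assumption 1.** The number $K\ge1$ is fixed. The entries of $F$ and $\Lambda$ are bounded, and $\|\Theta^*\|_{\max}\le D/2$. The smallest eigenvalues of $F^\top F/N$ and $\Lambda^\top\Lambda/J$ are bounded away from zero.

**Assumption 2.** Subjects and items each belong to one of finitely many fixed types, and $b_{ij}$ depends only on these types. Each $b_{ij}$ is the cumulant function of a nondegenerate natural exponential family and is finite on $\mathbb R$.

**Assumption 3.** $N,J\to\infty$, and $N\vee J\le(N\wedge J)^{2-c_0}$ for some constant $c_0>0$.

Assumption 2 covers logistic, binomial and Poisson responses, Gaussian responses with known variance, and mixtures of these item types. No separation between the eigenvalues in Assumption 1 is required.

**Theorem 1 (Null Distribution).** *Under Assumptions 1–3, $T_K\overset d\to\mathrm{TW}_1$.*

Theorem 1 follows from a comparison between the residuals and the noise. The assumptions are symmetric in subjects and items, so we state the comparison for $N\ge J$.

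Let $P_i$ be the orthogonal projection of $\mathbb R^J$ onto the column space of $\operatorname{diag}(\sqrt{w_{i1}},\dots,\sqrt{w_{iJ}})\Lambda$. Its diagonal entries $h_{ij}=(P_i)_{jj}$ are the leverages for subject $i$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{N\times J}$ onto
$$
\{\sqrt w\circ(a\Lambda^\top+Fc^\top):\ a\in\mathbb R^{N\times K},\ c\in\mathbb R^{J\times K}\}.
$$
Define
$$
\nu=\frac{\langle\gamma_3,\Pi(\gamma_3\circ h)\rangle-\langle\gamma_4,h\rangle}{2J}. \tag{3}
$$
Since $h_{ij}=O(1/J)$, we have $\nu=O(N/J)$.

**Theorem 2 (Expansion at the Spectral Edge).** *Suppose Assumptions 1–3 hold and $N\ge J$. For every fixed $m\ge1$,*
$$
s_m(\hat Z_K)^2=s_m(Z)^2+\nu+o_p(\sigma),
\qquad
\hat\omega_K=1+\frac{\nu+o_p(\sigma)}{N}.
$$

Fitting has two effects on the residuals. It removes about $K$ degrees of freedom per subject, but that loss is concentrated in few directions and does not move the edge. It also changes the variance in all directions, which moves the edge by $\nu$. The denominator $(N-K)(J-K)$ accounts for the first effect, so $\hat\omega_K$ measures the second.

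**Example 1.** For logistic binary responses, $\gamma_4=\gamma_3^2-2$. Since $\sum_{i,j}h_{ij}=NK$,
$$
\nu=\frac{NK}{J}-\frac{\langle\gamma_3,(I-\Pi)(\gamma_3\circ h)\rangle}{2J}.
$$
Take any configuration satisfying Assumption 1 and multiply its loadings by a constant $s\in(0,1]$. Then $\gamma_{3,ij}=O(s)$ and $h_{ij}=O(1/J)$, uniformly in $s$. Hence $\nu\ge NK/(2J)$ when $s$ is small enough.

Because $\sigma\asymp\sqrt N J^{-1/6}$, Theorem 2 and Example 1 give the following threshold.

**Corollary 1.** *Under the conditions of Theorem 2, consider the test obtained by replacing $\hat\omega_K$ with $1$ in (2). Its size tends to $\alpha$ if $N=o(J^{5/3})$. In Example 1 with a small fixed $s$, its size tends to one if $N/J^{5/3}\to\infty$.*

We next consider power. Let $w_-$ and $w_+$ be constants with $0<w_-\le w_{ij}\le w_+$.

**Theorem 3 (Power and Optimality).** *Suppose Assumptions 1–3 hold.*

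*(i) If $k<K$, then $T_k\ge c\sqrt{NJ}$ with probability tending to one, for some $c>0$.*

*Now let the natural parameter matrix be*
$$
\Theta^*+t\,(NJ)^{-1/4}uv^\top, \tag{4}
$$
*where $t$ is fixed and the entries of $u$ and $v$ are independent uniform signs.*

*(ii) If $t^2w_->3$, then $T_K\to\infty$ in probability.*

*(iii) If $t^2w_+<1$, then the sum of the two error probabilities of any test of $\Theta^*$ against (4) is bounded away from zero, even when $\Theta^*$ is known.*

Theorem 1 and Theorem 3(i) justify sequential testing.

**Corollary 2.** *Let $\hat K=\min\{k:T_k\le t_\alpha\}$. Under Assumptions 1–3, $\mathbb P(\hat K<K)\to0$ and $\mathbb P(\hat K=K)\to1-\alpha$. If $t_\alpha$ is replaced by $\log N$, then $\mathbb P(\hat K=K)\to1$.*

With the second choice, limit theorems proved for known $K$ remain valid for the model fitted with $\hat K$ factors.

## 4 Conclusion

The number of factors in a generalized latent factor model can be tested from the maximum likelihood residuals, with the same critical values as in the Gaussian case. The Pearson dispersion estimate removes the only effect of estimation that survives at the spectral edge.

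The results are asymptotic, and they concern canonical links, bounded parameters and complete data. Theorem 3 identifies the optimal order of the detection threshold but not its constant. We make no claim for $N\ge J^2$, or for the difference between two maximized likelihoods in a non-Gaussian model.

---

# Supplementary Material

## A Preliminaries

By transposition, assume $N\ge J$. Put $\delta=J^{-1/2}$ and $\rho=(NJ)^{-1/2}$. Assumption 3 gives
$$
\delta^2\le N^{-1/2},\qquad \delta^3\le\rho\le\delta^2,\qquad \rho\sigma\asymp J^{-2/3}.
$$

**Stochastic bounds.** Write $X\prec y$, or $X=O_\prec(y)$, if $\|X\|_{L^q}\le C_{q,\varepsilon}J^\varepsilon y$ for all $q$ and $\varepsilon>0$, uniformly in the indices. Up to a factor $J^\varepsilon$, polynomially many such bounds hold simultaneously outside an event whose probability is smaller than every power of $1/J$. All quantities whose expectations we take are polynomially bounded in $J$ and the noise variables, so we discard such events.

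Write $X\prec_p y$ if $\mathbb P(|X|\le J^\varepsilon y)\to1$ for every $\varepsilon>0$. When $X$ and $y$ depend on a unit vector $v$, the inequality must hold simultaneously for all $v$.

We use the matrix Bernstein inequality (Tropp, 2012), after truncation, in the following form. If polynomially many $A_i$ are independent, centered and of polynomial dimension, with $\|A_i\|\prec r$ and $\|\sum\mathbb EA_iA_i^\top\|+\|\sum\mathbb EA_i^\top A_i\|\prec s^2$, then $\|\sum A_i\|\prec r+s$.

**Generic symbols.** The rows and columns of $Z$ are $z_i\in\mathbb R^J$ and $z^j\in\mathbb R^N$, and $\bar z_i=\delta z_i$. The following symbols may change from one occurrence to the next:

- $\phi\in\mathbb R^N$ and $\psi\in\mathbb R^J$ are deterministic vectors of bounded norm.
- $\Phi$ and $\Psi$ are deterministic diagonal matrices of sizes $N$ and $J$, with bounded entries.
- $\xi_i=\psi_i^\top z_i$ is a *row statistic*, and $\xi^j=\phi_j^\top z^j$ is a *column statistic*. Both are $O_\prec(1)$.

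**Separation of smooth coefficients.** Let $g$ be a fixed smooth function, possibly depending on the types of $i$ and $j$. Extend $(f,\lambda)\mapsto g(f^\top\lambda)$ from the bounded parameter region to a smooth periodic function. Its Fourier coefficients decay faster than every power. Hence
$$
g(\eta_{ij})=\sum_{l\le L}\alpha_{il}\alpha'_{jl}+O(J^{-10}),\qquad L=J^{o(1)}, \tag{S1}
$$
with bounded deterministic $\alpha_{il}$ and $\alpha'_{jl}$. We omit the $O(J^{-10})$ errors, and write $\sum'$ for a sum of $J^{o(1)}$ terms.

**Random matrix results.** Let $Z$ have independent real entries with mean zero, variance one and uniformly bounded moments of each order. Suppose $J\le N\le J^C$. Let $u_\alpha,v_\alpha$ be its singular vectors. The following facts hold, the first two uniformly in $\alpha\le J/2$.

- **(R1)** $\rho\{\mu-s_\alpha(Z)^2\}=c_\alpha(\alpha/J)^{2/3}+O_\prec(\alpha^{-1/3}J^{-2/3})$, with deterministic $c_\alpha\asymp1$.
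- **(R2)** $\phi^\top u_\alpha\prec N^{-1/2}$ and $\psi^\top v_\alpha\prec J^{-1/2}$.
- **(R3)** $\{s_1(Z)^2-\mu\}/\sigma\overset d\to\mathrm{TW}_1$.

Facts (R1) and (R2) are the rigidity and isotropic delocalization theorems of Bloemendal et al. (2014). Fact (R3) combines edge universality (Bloemendal et al., 2016, Section 8) with the Gaussian case (Johnstone, 2001; El Karoui, 2003).

**Distance from the edge.** Define
$$
H=\rho(Z^\top Z-\mu I),\qquad G_\kappa=(H-\mathrm i\kappa I)^{-1},\qquad \mathcal D(v)=v^\top(|H|+J^{-2/3}I)v,
$$
where $|H|=(H^2)^{1/2}$. Bernstein's inequality gives $\|H\|\prec1$.

Let $\kappa$ range over dyadic scales in $[J^{-2/3},1]$. Decompose a vector as $v=\sum_\kappa v_{[\kappa]}$, where $v_{[\kappa]}$ is its spectral component on $\kappa/2<|H|\le\kappa$. The smallest and largest scales also collect the remaining spectrum. Then $\|v_{[\kappa]}\|^2\lesssim\mathcal D(v)/\kappa$.

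Call a random vector $x$ **tame** if $\|G_\kappa x\|^2\prec\kappa^{-1/2}$ at every scale. This implies $\|x_{[\kappa]}\|\prec\kappa^{3/4}$. Summing over scales gives, for tame $x$ and $y$,
$$
x^\top G_\kappa y\prec1,\qquad
x^\top v_{[\kappa]}\prec_p\kappa^{1/4}\sqrt{\mathcal D(v)},\qquad
x^\top v\prec_p\sqrt{\mathcal D(v)}. \tag{S2}
$$
The last two bounds also hold if $x$ is *tame in probability*, meaning that the definition holds with $\prec_p$.

**Lemma 1.** *The vectors $\psi$, $\delta Z^\top\phi$, $\Psi\bar z_i$ and $Z^\top\Phi z^j/N$ are tame. The vectors $\psi$ and $\Psi\bar z_i$ remain tame when one or two rows are omitted in forming $H$. These bounds are uniform under changes of at most two entries of $Z$ by amounts $O_\prec(1)$.*

## B Expansion of the Estimator and the Residuals

Put $\epsilon_{ij}=Y_{ij}-b_{ij}'(\eta_{ij})$, and define the first-order errors
$$
a_i^0=\Big(\sum_jw_{ij}\lambda_j\lambda_j^\top\Big)^{-1}\sum_j\lambda_j\epsilon_{ij},
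\qquad
c_j^0=\Big(\sum_iw_{ij}f_if_i^\top\Big)^{-1}\sum_if_i\epsilon_{ij}.
$$
The coordinates of $\sqrt J\,a_i^0$ are row statistics, and those of $\sqrt N\,c_j^0$ are column statistics.

**Lemma 2.** *(i) Outside a negligible event, $\hat\Theta_K$ is unique and equals $(F+a)(\Lambda+c)^\top$, where $a_i\prec\delta$ and $c_j\prec\delta$. This remains true if the actual natural parameters differ from $\eta_{ij}$ by $O(\rho^{1/2})$.*

*(ii) Under the $K$-factor model,*
$$
a_i=a_i^0+a_i^1+O_\prec(\rho),\qquad c_j=c_j^0+c_j^1+O_\prec(\rho).
$$
*Here $c_j^1=O(\delta^2)$ is deterministic. The vector $a_i^1$ is a deterministic $O(\delta^2)$ term plus a quadratic form in $a_i^0$ with bounded deterministic coefficients. The matrix $B=\sqrt w\circ\{a^1\Lambda^\top+F(c^1)^\top\}$ satisfies*
$$
\mathbb EB=-\tfrac12\Pi(\gamma_3\circ h).
$$

Let $\Pi_1$ be the orthogonal projection of $\mathbb R^{N\times J}$ that applies $P_i$ to row $i$. Define $Q_j$ in the same way as $P_i$, with subjects and items exchanged, and let $\Pi_2$ apply $Q_j$ to column $j$. Set
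$$
U_1=\Pi_1Z=\sqrt w\circ(a^0\Lambda^\top),\qquad
U_2=\Pi_2Z=\sqrt w\circ\{F(c^0)^\top\},\qquad U=U_1+U_2 .
$$
The errors from estimating the variances are described by
$$
W_1=-\tfrac12\gamma_3\circ U_1\circ Z,\qquad W'=-\tfrac12\gamma_3\circ U_2\circ Z,
$$
$$
W_2=\big\{-\tfrac12\gamma_3\circ B+(\tfrac38\gamma_3^2-\tfrac14\gamma_4)\circ U_1\circ U_1\big\}\circ Z,\qquad W=W_1+W_2.
$$

Write $\xi=(\xi_i)_i$ and $\zeta'=\delta(\xi^j)_j$. Let $\beta_i\prec\delta$ denote a scalar depending only on $z_i$, and put $\beta=(\beta_i)_i$. By (S1),
$$
U_1=\sum{}'\,\xi\psi^\top,\qquad U_2=\sqrt J\sum{}'\,\phi\zeta'^\top,\qquad B=\sum{}'\,\beta\psi^\top. \tag{S3}
$$
Similarly, row $i$ of $W_1$, row $i$ of $W_2$ and column $j$ of $W'$ are, respectively,
$$
\sum{}'\,\xi_i\Psi\bar z_i,\qquad \sum{}'\,\beta_i\Psi\bar z_i,\qquad N^{-1/2}\sum{}'\,\xi^j\Phi z^j. \tag{S4}
$$

**Lemma 3.** *We have*
$$
\hat Z_K=Z-U+W+W'-B+R,
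$$
*where $\|R\|_F\prec1$. The matrix $R$ is a sum of $J^{o(1)}$ terms. Each term either has operator norm $O_\prec(\delta)$, or has one of the forms $x\psi^\top$, $x\zeta'^\top$, $\phi x^\top$ with $\|x\|\prec1$.*

**Proof.** Let $d=\sqrt w\circ(\hat\Theta_K-\Theta^*)$, so that $d_{ij}\prec\delta$. Entrywise Taylor expansion gives
$$
\hat Z_K=Z\big\{1-\tfrac12\gamma_3d+(\tfrac38\gamma_3^2-\tfrac14\gamma_4)d^2+g_1d^3\big\}-d-g_2d^3+O_\prec(\delta^4),
$$
where $g_1,g_2$ are smooth functions of $\eta_{ij}$. The additive term of order $d^2$ cancels. The remainder has Frobenius norm $O_\prec(\delta^4/\rho)=O_\prec(\delta)$.

Substitute Lemma 2(ii), noting that $c_j\prec N^{-1/2}$. Apart from $Z+W+W'$, each term containing the leading factor $Z$ is, by (S1), a sum of matrices $\operatorname{diag}(x)Z\operatorname{diag}(y)$ with $\|x\|_\infty\|y\|_\infty\prec\rho$. Such a matrix has operator norm $O_\prec(\delta)$ and Frobenius norm $O_\prec(1)$.

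The additive terms beyond $U+B$ have entries $O_\prec(\rho)$, and fall into four groups:

- The remainder in $a_i$, the term $a_i^\top c_j^1$ and the term $(\lambda_j^\top a_i)^3$ give matrices $x\psi^\top$.
- The remainder in $c_j$ gives matrices $\phi x^\top$.
- The term $a_i^\top c_j^0$ gives matrices $x\zeta'^\top$.
- All other terms have entries $O_\prec(\delta\rho)$, and hence norm $O_\prec(\delta)$. ∎

## C Proofs of Theorems 1 and 2

The next lemma controls the perturbations that depend on the noise.

**Lemma 4.** *(i) The vectors $\zeta'$ and $\zeta=N^{-1/2}\sum_i(\xi_i\bar z_i-\mathbb E\xi_i\bar z_i)$ are tame in probability.*

*(ii) If $\mathcal E=\rho(Z^\top W_1-\mathbb EZ^\top W_1)$ or $\mathcal E=\rho Z^\top W'$, then $v^\top\mathcal Ev\prec_pJ^{-1/6}\mathcal D(v)$.*

*(iii) If $\operatorname{tr}\Psi=0$, then $v^\top\Psi v\prec_p\sqrt J\,\mathcal D(v)$.*

The following lemma will exclude outliers caused by $U$.

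**Lemma 5.** *With probability tending to one, $\rho(\|Z-2U\|^2-\mu)\le J^{-1/21}$.*

### C.1 Proof of Theorem 2

**Step 1: reduction to $Z-U$.** Define
$$
\Sigma=\mathbb E(Z^\top W+W^\top Z+W^\top W),\qquad \nu_0=\operatorname{tr}\Sigma/J.
$$
For a unit vector $v$, write $\mathcal D=\mathcal D(v)\ge J^{-2/3}$. We claim that
$$
\rho\big\{\|\hat Z_Kv\|^2-\|(Z-U)v\|^2-\nu_0\big\}\prec_p\big(J^{-1/6}+\sqrt N/J\big)\mathcal D. \tag{S5}
$$
Call a term *small* if it is $\prec_p\sqrt{N\mathcal D}+N\delta\mathcal D$. After multiplication by $\rho$, a small term satisfies the bound in (S5).

By (S2)–(S4) and Lemmas 1, 3 and 4(i),
$$
\|U_1v\|\prec_p\sqrt{N\mathcal D},\qquad
\|U_2v\|\prec_p\sqrt{J\mathcal D},\qquad
\|Bv\|\prec_p\delta\sqrt{N\mathcal D},
$$
$$
\|W\|\prec\delta\sqrt N,\qquad
\|W'\|+\|R\|\prec1,\qquad
\langle Zv,Rv\rangle\prec_p\sqrt{N\mathcal D}.
$$
Expand $\|\hat Z_Kv\|^2-\|(Z-U)v\|^2$ using Lemma 3. These bounds show that every term is small, except possibly
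$$
-2\langle Zv,Bv\rangle,\qquad -2\langle Wv,U_1v\rangle,\qquad 2\langle Zv,W'v\rangle,\qquad 2\langle Zv,Wv\rangle+\|Wv\|^2.
$$

The first two are sums of products $(g^\top v)(\psi^\top v)$, where $g=\sum_ig_i$ has independent summands. These satisfy $\|g_i\|\prec1$, and $x^\top g_i\prec\delta$ for every deterministic unit vector $x$. Thus $\|g-\mathbb Eg\|\prec\sqrt N$ and $\|\mathbb Eg\|\prec N\delta$. Applying (S2) to the deterministic vectors $\psi$ and $\mathbb Eg$ shows that both terms are small. The third term is covered by Lemma 4(ii).

The fourth term is a quadratic form whose matrix has mean $\Sigma$. The centered contribution of $Z^\top W_1$ is covered by Lemma 4(ii). The matrices $Z^\top W_2$ and $W^\top W$ are sums of matrices
$$
\sum_i\delta\beta_i\,\Psi z_iz_i^\top\Psi'. \tag{S6}
$$
Their centered parts have norm $O_\prec(\delta\sqrt N)$ by Bernstein's inequality, which is small.

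It remains to replace $\Sigma$ by $\nu_0I$. The matrix $\mathbb EZ^\top W_1$ is diagonal, with entries $-\frac12\sum_i\gamma_{3,ij}^2h_{ij}$. Together with (S6), this gives $\Sigma_{jj}\prec N/J$. Lemma 4(iii) then yields
$$
\rho\,v^\top(\operatorname{diag}\Sigma-\nu_0I)v\prec_p(\sqrt N/J)\,\mathcal D.
$$
For each $i$, the variables $Z_{ij}Z_{ik}$ with $j<k$ are orthonormal. Bessel's inequality applied to (S6) shows that the off-diagonal part of $\Sigma$ has Frobenius norm $O_\prec(N/J)$. Applying (S2) to its rows bounds its quadratic form by $(N/J)\sqrt{\mathcal D}$, which is small. This proves (S5).

**Step 2: the low-rank part.** Put $\mathcal V(v)=\rho\{\|(Z-U)v\|^2-\|Zv\|^2\}$. By (S1), the ranges of all the $P_i$ lie in one deterministic space $V$ of dimension $J^{o(1)}$. Let $P_V$ be the projection onto $V$. From (S3),
$$
Z^\top U_1=\sum_iP_i+\rho^{-1}\sum{}'\,\zeta\psi^\top,\qquad
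Z^\top U_2=J\sum{}'\,(\delta Z^\top\phi)\zeta'^\top .
$$
The forms given by $\sum_iP_i$ and $U_1^\top U_1$ depend only on $P_Vv$. Every other part of $\mathcal V$ is a sum of terms $r(x^\top v)(y^\top v)$, where $r\prec1$ and $x,y$ are tame in probability.

Let $\tau(v)$ be the maximum of $|x^\top v|$ over these vectors and over an orthonormal basis of $V$. Uniformly in $v$ and in $y\perp V$,
$$
\mathcal V(v)-\mathcal V(v-y)\prec_p\tau(y)\{\tau(v)+\tau(y)\}. \tag{S7}
$$
Since $Z-U$ is the average of $Z$ and $Z-2U$, convexity and Lemma 5 give
$$
2\mathcal V(v)\le v^\top(J^{-1/21}I-H)v\qquad\text{for all }v. \tag{S8}
$$

Split a unit vector as $v=v_0+v_1$, where $v_0$ is its spectral component on $|H|\le J^{-1/30}$. By (R1), $v_1$ lies in the spectral subspace $H<-J^{-1/30}$. By (S2),
$$
\tau(v)\prec_p\sqrt{\mathcal D},\qquad \tau(v_0)+\|P_Vv_0\|\prec_pJ^{-1/120}\sqrt{\mathcal D}.
$$
Apply (S7) with $y=v_0-P_Vv_0$, and apply (S8) to $v-y=v_1+P_Vv_0$. Since $J^{-1/21}=o(J^{-1/30})$, with probability tending to one,
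$$
\mathcal V(v)\le\tfrac23\,v_1^\top|H|v_1+J^{-1/200}\mathcal D. \tag{S9}
$$

**Step 3: comparison of eigenvalues.** Let $\hat H=\rho\{\hat Z_K^\top\hat Z_K-(\mu+\nu_0)I\}$. By (S5), (S9) and Assumption 3, there is a constant $c>0$ such that, with probability tending to one,
$$
\hat H\preceq g(H)+J^{-c}(|H|+J^{-2/3}I).
$$
Here $g(x)=x$ for $x\ge-J^{-1/30}$, and $g(x)=x/3$ otherwise. By (R1), the $m$ largest eigenvalues of $H$ are $O_\prec(J^{-2/3})$. Hence the $m$th eigenvalue of $\hat H$ is at most that of $H$ plus $o_p(J^{-2/3})$.

For the reverse inequality, let $v$ be a unit vector in the span of the $m$ leading eigenvectors of $H$, and put $y=v-P_Vv$. By (S2), $\tau(v)$, $\tau(y)$ and $\|P_Vv\|$ are $\prec_p\delta$. Consequently
$$
\|y\|^2-1\prec_pJ^{-1},\qquad y^\top Hy-v^\top Hv\prec_pJ^{-1},\qquad \mathcal D(y)\prec_pJ^{-2/3}.
$$
Also $\mathcal V(y)\prec_pJ^{-1}$ by (S7). The vectors $y$ span an $m$-dimensional space, so (S5) and the min–max principle give the matching lower bound. We have proved
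$$
s_m(\hat Z_K)^2=s_m(Z)^2+\nu_0+o_p(\sigma). \tag{S10}
$$

**Step 4: the shift and the dispersion.** We have $\mathbb EZ_{ij}^2U_{1,ij}=\gamma_{3,ij}h_{ij}$ and $\mathbb EU_{1,ij}^2=h_{ij}$. In terms quadratic in $a_i^0$, replacing $Z_{ij}^2$ by $1$ changes the expectation by $O(J^{-2})$. Therefore
$$
\operatorname{tr}\Sigma=\sum_{i,j}\Big[\big(-\gamma_3^2+\tfrac14\gamma_3^2+\tfrac34\gamma_3^2-\tfrac12\gamma_4\big)\circ h-\gamma_3\circ\mathbb EB\Big]_{ij}+O_\prec(N\delta).
$$
Lemma 2(ii) identifies the sum as $J\nu$. Thus $\nu_0-\nu\prec N\delta^3=o(\sigma)$, and (S10) gives the first assertion.

For the dispersion, consider $\tilde Z=Z-U_1+W-B$. Its rows are independent, and each has squared norm $J+O_\prec(\sqrt J)$. Within a row, the inner product of $U_1$ with $W$ is $O_\prec(\delta)$, as is every inner product involving $B$. Since $\mathbb E\|Z-U_1\|_F^2=N(J-K)$,
$$
\|\tilde Z\|_F^2=N(J-K)+J\nu_0+O_\prec(\sqrt{NJ}).
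$$
Moreover, $\|\tilde Z-Z\|_F\prec\sqrt N$, $\|U_2\|_F+\|W'\|_F\prec\sqrt J$, and $\langle Z,U_2\rangle=\|U_2\|_F^2$. The quantity $\langle Z,W'\rangle$ is a sum over independent columns, each contributing a term of size $O_\prec(\sqrt N)$ and mean $O(1)$. Together with $\|R\|_F\prec1$, these bounds give $\|\hat Z_K\|_F^2-\|\tilde Z\|_F^2\prec\sqrt{NJ}$. Hence
$$
\hat\omega_K=1+\nu_0/N+O_\prec(\rho).
$$
Since $N\rho\asymp J^{-1/3}\sigma$, the second assertion follows. ∎

### C.2 Proof of Theorem 1

By Theorem 2,
$$
\frac{\|\hat Z_K\|^2}{\hat\omega_K}
=\|Z\|^2+\frac{\nu(1-\|Z\|^2/N)}{\hat\omega_K}+o_p(\sigma).
$$
The middle term is $O_p\{(N/J)\sqrt{J/N}\}=o_p(\sigma)$. The result follows from (R3). ∎

## D Proof of Theorem 3

**(i)** Let $\Delta=\Theta^*-\hat\Theta_k$. It has rank at most $2K$, and $\|\Delta\|_F\ge s_K(\Theta^*)\gtrsim\sqrt{NJ}$. On $[-D,D]$, each $b_{ij}''$ is bounded above and away from zero. Therefore
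$$
\langle\hat Z_k,\Delta\rangle\ge c\|\Delta\|_F^2-\Big|\sum_{i,j}\epsilon_{ij}\Delta_{ij}\,b_{ij}''(\hat\Theta_{k,ij})^{-1/2}\Big|.
$$
The feasible set in (1) has a Frobenius $1$-net of cardinality $\exp\{O(N\log N)\}$. Bernstein's inequality for subexponential variables shows that the last sum is $o_p(NJ)$, uniformly over that set.

Since $\langle\hat Z_k,\Delta\rangle\le\sqrt{2K}\,\|\hat Z_k\|\|\Delta\|_F$, we obtain $\|\hat Z_k\|^2\gtrsim NJ$ with probability tending to one. With the same probability, $\hat\omega_k$ is bounded by a constant. This proves (i).

**(ii)** Write $\Gamma=t\rho^{1/2}uv^\top$. Let $Z$ now denote the noise standardized under the actual parameters, conditionally on $u$ and $v$. Lemma 2(i), first-order Taylor expansion and (S1) give
$$
\hat Z_K=Z+\sqrt w\circ(\Gamma-a\Lambda^\top-Fc^\top)+R',\qquad \|R'\|\prec\delta\sqrt N.
$$
They also give $\hat\omega_K=1+O_\prec(\delta)$.

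Apply this identity to the unit vector $x=\delta v$. Because $v$ has independent signs, $\{\sqrt w\circ(a\Lambda^\top)\}x$ has norm $O_\prec(\delta\sqrt N)$. By (S1), $\{\sqrt w\circ(Fc^\top)\}x$ lies in a deterministic space of dimension $J^{o(1)}$.

Let $g=(\sqrt w\circ\Gamma)x$. Its entries are $g_i=t\rho^{1/2}\delta u_i\sum_j\sqrt{w_{ij}}$, so $\|g\|^2\ge t^2w_-\sqrt{NJ}$. Furthermore,
$$
\|Zx\|^2=N+O_\prec(\sqrt N),\qquad g^\top Zx\prec(NJ)^{1/4}.
$$
The projection of $Zx+g$ onto the deterministic space above has norm $O_\prec(1)$. Projecting $\hat Z_Kx$ onto the orthogonal complement of that space gives
$$
\|\hat Z_K\|^2/\hat\omega_K\ge N+t^2w_-\sqrt{NJ}-O_\prec(N\delta).
$$
The error is $o_p(\sqrt{NJ})$ by Assumption 3. Since $\mu\le N+3\sqrt{NJ}$ and $\sigma=o(\sqrt{NJ})$, we conclude that $T_K\to\infty$.

**(iii)** Let $\Gamma'=t\rho^{1/2}u'v'^\top$ be an independent copy of $\Gamma$. The second moment of the likelihood ratio under the null is
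$$
\mathbb E\exp\sum_{i,j}\{b(\eta+\Gamma+\Gamma')-b(\eta+\Gamma)-b(\eta+\Gamma')+b(\eta)\}_{ij}.
$$
With $b'''$ denoting the matrix of third derivatives at $\eta_{ij}$, the exponent equals
$$
t^2\rho\,(u\circ u')^\top w\,(v\circ v')+\tfrac12t^3\rho^{3/2}(u^\top b'''v+u'^\top b'''v')+O(1).
$$
Comparison with Gaussian moment generating functions gives $\mathbb Ee^{u^\top Av}\le\det(I-A^\top A)^{-1/2}$ when $\|A\|<1$. This is bounded when $\|A\|_F$ is bounded away from one.

The first bilinear form has Frobenius norm at most $t^2w_+<1$, and the other two have Frobenius norm $o(1)$. Hölder's inequality therefore bounds the second moment. By the Cauchy–Schwarz inequality, a test whose size tends to zero along a subsequence also has power tending to zero along it. ∎

## E Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

By (R1), the number of eigenvalues of $H$ in $[-\kappa,\kappa]$ is $O_\prec(J\kappa^{3/2})$. Hence $x$ is tame whenever $\|x\|\prec1$ and $x^\top v_\alpha\prec\delta$ for all $\alpha\le J/2$. By (R2), this covers $\psi$ and $\delta Z^\top\phi$, and in particular $\bar z_i$.

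The same criterion applies after deleting two rows or one column, because the appropriate centering of $H$ changes by only $O(1/J)$.

Let $G^{(i)}$ be the resolvent with row $i$ omitted. By independence, $\Psi\bar z_i$ is tame for $G^{(i)}$. The identity
$$
G-G^{(i)}=-\sqrt{J/N}\;G\bar z_i\bar z_i^\top G^{(i)} \tag{S11}
$$
and (S2) show that it is also tame for $G$. This argument applies equally to a matrix from which other rows have been omitted.

Next let $G^{[j]}$ be the resolvent of the minor of $H$ without index $j$. Let $x$ be $\rho Z^\top\Phi z^j$ with its $j$th entry set to zero, and let $x_0$ be the same vector with $\Phi=I$. The column $z^j$ is independent of the other columns, and $\|Z\|\prec\sqrt N$. The criterion therefore shows that $x$ and $x_0$ are tame for $G^{[j]}$. The Schur complement formula
$$
Gx=G^{[j]}x-(x_0^\top G^{[j]}x)\,Ge_j
$$
shows that $x$ is tame. Thus so is $Z^\top\Phi z^j/N=\sqrt{J/N}\,x+O_\prec(1)e_j$.

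Finally, changing two entries of $Z$ changes $H$ by a bounded number of terms $O_\prec(N^{-1/2})xy^\top$, with $x,y$ tame. By (S2), the resulting resolvent series converges geometrically and preserves all the bounds. The listed vectors themselves change only by small multiples of tame vectors. ∎

### E.2 Proof of Lemma 2

For $\vartheta=(a,c)$, use the inner product with norm
$$
|\vartheta|^2=N^{-1}\|a\|_F^2+J^{-1}\|c\|_F^2,
$$
and let $|\vartheta|_\infty$ be the largest absolute entry. In this inner product, the gradient of $\ell\{(F+a)(\Lambda+c)^\top\}/(NJ)$ is
$$
\mathcal G(\vartheta)=\mathcal S-\mathcal L\vartheta+\mathcal N\vartheta+\mathcal Q(\vartheta)+O(|\vartheta|_\infty^3).
$$
The subject components of the first three terms are
$$
\mathcal S_i=\frac1J\sum_j\epsilon_{ij}\lambda_j,\qquad
(\mathcal L\vartheta)_i=\frac1J\sum_jw_{ij}\lambda_j(\lambda_j^\top a_i+f_i^\top c_j),\qquad
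(\mathcal N\vartheta)_i=\frac1J\sum_j\epsilon_{ij}c_j,
$$
and the item components are defined symmetrically. Each component of $\mathcal Q$ is an average of quadratic forms in $(a_i,c_j)$ with bounded deterministic coefficients.

**The linear operators.** The operator $\mathcal L$ is self-adjoint and vanishes on the vectors $(FA,-\Lambda A^\top)$, $A\in\mathbb R^{K\times K}$. On their orthogonal complement, $a^\top F/N=\Lambda^\top c/J$, so $\langle a\Lambda^\top,Fc^\top\rangle\ge0$. Assumption 1 then bounds $\mathcal L$ below on this complement. Thus the pseudoinverse $\mathcal L^+$ is bounded in $|\cdot|$.

Write $\mathcal L=\mathcal H+\mathcal K$, where $\mathcal H$ consists of the $K\times K$ diagonal blocks. These blocks have bounded inverses. Both $\mathcal K$ and the projection onto $\ker\mathcal L$ are bounded from $|\cdot|$ to $|\cdot|_\infty$. Hence $\mathcal L^+$ is also bounded in $|\cdot|_\infty$.

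Under either model in part (i), $\|\epsilon\|\prec\sqrt N$, $\epsilon_{ij}\prec1$ and $|\mathcal S|_\infty\prec\delta$. Therefore $\mathcal N$ has norm $O_\prec(\delta)$ in $|\cdot|$, and norm $O_\prec(1)$ from $|\cdot|$ to $|\cdot|_\infty$. Applying these two bounds in turn gives
$$
e=\mathcal L^+\mathcal Ne+y,\quad |y|_\infty\prec r
\qquad\Longrightarrow\qquad |e|_\infty\prec r. \tag{S12}
$$

**Part (i).** For a small fixed $\varepsilon>0$, the map $\vartheta\mapsto\mathcal L^+\{\mathcal G(\vartheta)+\mathcal L\vartheta\}$ preserves the convex set
$$
\{\vartheta:\ |\vartheta|\le J^\varepsilon\delta,\ |\vartheta|_\infty\le J^{2\varepsilon}\delta\}.
$$
It has a fixed point by Brouwer's theorem, and (S12) gives $|\vartheta|_\infty\prec\delta$.

At the fixed point, $\mathcal G(\vartheta)=(FA,-\Lambda A^\top)$ for some $A$. The likelihood is unchanged by invertible linear transformations of the factors, so this gradient is orthogonal to $((F+a)A,-(\Lambda+c)A^\top)$. Since $|\vartheta|=o(1)$, this forces $A=0$. Thus $\tilde\Theta=(F+a)(\Lambda+c)^\top$ is stationary, and it is feasible for (1).

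To prove global optimality, put $\tilde\epsilon=Y-b'(\tilde\Theta)$, so that $\|\tilde\epsilon\|\prec\sqrt N$. Let $P^\perp$ and $Q^\perp$ project off the column and row spaces of $\tilde\Theta$. Stationarity gives $\tilde\epsilon=P^\perp\tilde\epsilon Q^\perp$. For any feasible $\Theta$, the difference $\Delta=\Theta-\tilde\Theta$ satisfies
$$
\|P^\perp\Delta Q^\perp\|\le2\|\Delta\|_F^2/s_K(\tilde\Theta).
$$
This is immediate if $\|\Delta\|\ge s_K(\tilde\Theta)/2$. Otherwise it follows from the vanishing Schur complement of the rank-$K$ matrix $\Theta$. Since $s_K(\tilde\Theta)\gtrsim\sqrt{NJ}$, strong concavity on $[-D,D]$ yields
$$
\ell(\Theta)-\ell(\tilde\Theta)\le\langle\tilde\epsilon,\Delta\rangle-c'\|\Delta\|_F^2\le\{O_\prec(\delta)-c'\}\|\Delta\|_F^2
$$
for a constant $c'>0$. Hence $\tilde\Theta$ is the unique maximizer.

**Part (ii).** Let $\vartheta^0=(a^0,c^0)=\mathcal H^{-1}\mathcal S$. The entries of $\mathcal K\vartheta^0$, and of the projection of $\vartheta^0$ onto $\ker\mathcal L$, are formed from averages of independent centered terms. They are $O_\prec(\rho)$, so $\mathcal L^+\mathcal S=\vartheta^0+O_\prec(\rho)$.

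Averaging over independent columns gives $\mathcal N(0,c^0)\prec\rho$, and averaging over independent rows gives $\mathcal N(a^0,0)\prec\delta^2$. By (S12), $|\vartheta-\vartheta^0|_\infty\prec\delta^2$. In particular, $c_j\prec N^{-1/2}$ and $\mathcal Q(\vartheta)=\mathcal Q(a^0,0)+O_\prec(\rho)$.

Put $n=\mathcal N(a^0,0)+\mathcal Q(a^0,0)$. Its subject and item components are
$$
n_i=-\frac1{2J}\sum_jb_{ij}'''\lambda_j(\lambda_j^\top a_i^0)^2,
$$
$$
n_j=\frac1N\sum_i\Big\{a_i^0(\epsilon_{ij}-w_{ij}\lambda_j^\top a_i^0)-\tfrac12b_{ij}'''f_i(\lambda_j^\top a_i^0)^2\Big\},
$$
with derivatives evaluated at $\eta_{ij}$. The item components satisfy $n_j-\mathbb En_j\prec\rho$.

Define $\vartheta^1=(a^1,c^1)$ by adding $\mathcal H_i^{-1}(n_i-\mathbb En_i)$ to the $i$th subject component of $\mathcal L^+\mathbb En$. The averaging argument above gives $\mathcal L^+n=\vartheta^1+O_\prec(\rho)$. It also gives $\mathcal N\vartheta^1\prec\rho$, because $\mathbb Ea_i^1\epsilon_{ij}=O(J^{-2})$. Applying (S12) to $\vartheta-\vartheta^0-\vartheta^1$ proves the expansion.

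Finally, the first term in $n_j$ has mean zero. Hence
$$
\mathbb En_i=-\frac1{2J}\sum_j\sqrt{w_{ij}}\,\lambda_j\gamma_{3,ij}h_{ij},\qquad
\mathbb En_j=-\frac1{2N}\sum_i\sqrt{w_{ij}}\,f_i\gamma_{3,ij}h_{ij}.
$$
Thus $\mathbb E\vartheta^1=\mathcal L^+\mathbb En$ solves the normal equations for projecting $-\frac12\gamma_3\circ h$ onto the range of $\Pi$. This gives the formula for $\mathbb EB$. ∎

### E.3 Proof of Lemma 4

**Step 1: integration by parts.** Write a row or column statistic as $\langle T,Z\rangle$, where $T=e_i\psi^\top$ or $T=\phi e_j^\top$. For an entry $q$, let $Z^{(q)}$ be $Z$ with that entry replaced by an independent variable with its zero-bias distribution (Goldstein and Reinert, 1997). These variables have bounded moments. The zero-bias identity gives, for smooth $g$,
$$
\mathbb E[\langle T,Z\rangle g(Z)]
=\mathbb E\Big[\partial_Tg(Z)+\sum_qT_q\{\partial_qg(Z^{(q)})-\partial_qg(Z)\}\Big]. \tag{S13}
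$$
Thus a statistic can be exchanged for a directional derivative, plus $\sum_q|T_q|$ times a second derivative in one entry. For two statistics supported on disjoint entries, (S13) can be applied twice.

We use (S13) for products of forms $x^\top G_\kappa y$ and $x^\top G_\kappa\bar G_\kappa y$, where the bar denotes complex conjugation and $x,y$ are vectors from Lemma 1. These forms are $O_\prec(1)$ and $O_\prec(\kappa^{-1/2})$, respectively. Since $\partial G=-G(\partial H)G$, differentiation preserves this structure and the number of forms of the second kind at each scale.

- *Row statistics.* The vectors that occur are deterministic or have the form $\Psi\bar z_i$. Each derivative in a direction $e_i\psi^\top$ contributes a factor at most $\delta$, and $\sum_q|T_q|\lesssim\sqrt J$. This also holds for resolvents with rows omitted.

- *Column statistics.* The vectors that occur initially are deterministic or have the form $y_j=Z^\top\Phi z^j/N$. Both $H$ and $y_j$ are quadratic in $Z$. In directions $\phi e_l^\top$, their first derivatives are $O_\prec(N^{-1/2})$ times expressions in tame vectors, and their second derivatives are $O(\rho)$ times such expressions. Thus $m$ derivatives contribute at most $\rho^{m/2}$, and $\sum_q|T_q|\lesssim\sqrt N$.

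In both cases, each statistic removed by (S13) improves the bound on the expectation by a factor $\delta$.

**Step 2: second moments.** We prove that
$$
\mathbb E\|G_\kappa\zeta\|^2+\mathbb E\|G_\kappa\zeta'\|^2\prec\kappa^{-1/2},
\qquad
\mathbb E\|G_\kappa\mathcal EG_{\kappa'}\|_F^2\prec(\kappa\kappa')^{-1/2}. \tag{S14}
$$
By (S4), it suffices to consider the column sums
$$
\zeta'=\delta\sum_j\xi^je_j,\qquad \mathcal E=\delta\sum_j\xi^jy_je_j^\top,
$$
and the row sums $N^{-1/2}\sum_i(A_i-\mathbb EA_i)$, where $A_i=\xi_i\bar z_i$ or $A_i=\xi_i\bar z_i(\Psi\bar z_i)^\top$.

Expand each squared norm as a double sum. The terms with equal indices contribute at most the required amount, by Lemma 1. For the column sums, every term with distinct indices contains two statistics and gains $\delta^2=1/J$. This proves (S14) for them.

For the row sums, fix $i\ne k$. The factors $A_i-\mathbb EA_i$ and $A_k-\mathbb EA_k$ are centered and depend only on their own rows. The expectation therefore vanishes if either row is omitted from all the resolvents. We may thus replace the resolvent expression by its double difference with respect to omitting rows $i$ and $k$. By (S11), this contributes a factor $J/N$.

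Each of the two centered factors then contributes a further $\delta$. For $A_i$ this follows from Step 1. Its mean is either $\delta\psi_i$ or a deterministic diagonal matrix whose absolute entries sum to $O(\delta)$. The total gain is $(J/N)\delta^2=1/N$, which proves (S14). Part (i) follows by Markov's inequality.

**Step 3: a traceless diagonal matrix.** We have
$$
\mathbb E\|G_\kappa\Psi G_{\kappa'}\|_F^2=\sum_{j,k}\Psi_{jj}\Psi_{kk}m_{jk},\qquad
m_{jk}=\mathbb E\big[(G_\kappa\bar G_\kappa)_{jk}(G_{\kappa'}\bar G_{\kappa'})_{jk}\big].
$$
To compare two off-diagonal values $m_{jk}$ and $m_{j'k'}$, replace the at most four columns involved by Gaussian columns, one entry at a time. The first two moments match, and a third derivative in one entry contributes a factor $N^{-1/2}\rho$. Each expectation therefore changes by $O_\prec\{\delta(\kappa\kappa')^{-1/2}\}$ in total.

After the replacement, the two expectations agree by exchangeability. Since $\sum_{j\ne k}\Psi_{jj}\Psi_{kk}=O(J)$, we obtain
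$$
\mathbb E\|G_\kappa\Psi G_{\kappa'}\|_F^2\prec J^{3/2}(\kappa\kappa')^{-1/2}. \tag{S15}
$$

**Step 4: quadratic forms.** Suppose that $\|A\|\prec_pr$ and $\|G_\kappa AG_{\kappa'}\|_F\prec_ps(\kappa\kappa')^{-1/4}$ at all scales. The block of $A$ between scales $\kappa$ and $\kappa'$ then has norm
$$
\prec_p\min\{r,\ s(\kappa\kappa')^{3/4}\}\le r^{1/3}s^{2/3}(\kappa\kappa')^{1/2}.
$$
Summing over the $O(\log^2J)$ pairs of scales gives
$$
v^\top Av\prec_pr^{1/3}s^{2/3}\,\mathcal D(v).
$$
For part (ii), $s=1$ by (S14), and $r=\delta$. The latter follows from Bernstein's inequality for the row sums and from $\|W'\|\prec1$ for the column sums. For part (iii), $r=1$ and $s=J^{3/4}$ by (S15). ∎

### E.4 Proof of Lemma 5

The matrix $Z'=Z-2\Pi_1Z-2\Pi_2Z$ is a fixed linear function of $Z$. Choose an even integer $p\asymp J^{1/20}$, and put
$$
M=\rho\{Z'^\top Z'-(N+J)I\},\qquad \Xi=\log(J+\operatorname{tr}M^p).
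$$

**Gaussian noise.** We have
$$
Z'=(I-2\Pi_1)(I-2\Pi_2)Z-4\Pi_1\Pi_2Z.
$$
A product of two reflections is orthogonal, so the first term is again a standard Gaussian matrix. The second term is $O_p(1)$, because
$$
\mathbb E\|\Pi_1\Pi_2Z\|_F^2=\sum_{i,j}(P_i)_{jj}(Q_j)_{ii}=O(1).
$$
The singular values of a standard Gaussian matrix lie in $[\sqrt N-\sqrt J-x,\sqrt N+\sqrt J+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence $\|M\|\le2+O_p(\delta)$, and with probability tending to one,
$$
\Xi\le\Xi_0:=p\log2+\log J+2.
$$

**Derivative bounds.** Now let $Z$ have any independent standardized entries with bounded moments. Then $\|Z'\|\prec\sqrt N$, and the rows of $Z'$ satisfy $\|z_i'\|\prec\sqrt J$. We have
$$
\partial_{ij}Z'=e_i(e_j-2P_ie_j)^\top-2Q_je_ie_j^\top .
$$
Consequently, $\sqrt N\,\partial_{ij}M$ and $\rho^{-1}\partial_{ij}^2M$ are bounded linear combinations of matrices $xy^\top$, with $x,y$ in
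$$
\mathcal X=\{e_j,\ \delta z_i',\ P_ie_j,\ \delta Z'^\top Q_je_i\}.
$$
The last two vectors have norm $O_\prec(\delta)$. Define
$$
\varrho=\frac{M^p}{J+\operatorname{tr}M^p},\qquad
r_{ij}=\delta^2+\varrho_{jj}+\delta^2z_i'^\top\varrho z_i'.
$$
Then $r_{ij}\prec1$ and $\sum_{i,j}r_{ij}\le2N+\|Z'\|^2\prec N$.

A derivative of $\operatorname{tr}M^p$ of order $m\le3$ is a sum of $O(p^m)$ products of factors $x^\top M^ly$, whose exponents sum to at most $p$. Hölder's inequality gives
$$
x^\top|M|^lx\le(x^\top M^px)^{l/p}\|x\|^{2-2l/p}.
$$
Each product is therefore at most $O_\prec(1)(1+\sum_{x\in\mathcal X}x^\top M^px)$. It follows that, for any function $\chi$ with three bounded derivatives,
$$
|\partial_{ij}^3\chi(\Xi)|\le O_\prec(p^3N^{-1/2}\rho)\,r_{ij}. \tag{S16}
$$

Changing $Z_{ij}$ by $O_\prec(1)$ changes $M$ by $O_\prec(N^{-1/2})$ in nuclear norm. This changes $e^\Xi$ by a bounded factor, and changes $M^{p/2}$ by $O_\prec(pN^{-1/2})e^{\Xi/2}$ in operator norm. Hence $r_{ij}$ grows by at most a factor $O_\prec(p^2)$.

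**Comparison.** Interpolate along $\sqrt s\,Z+\sqrt{1-s}\,Z_{\mathrm G}$ for $s\in[0,1]$, where $Z_{\mathrm G}$ is an independent standard Gaussian matrix. Differentiate $\mathbb E\chi(\Xi)$ in $s$ and apply the zero-bias identity to every entry. The second-derivative terms cancel. By (S16) and the preceding paragraph, the remaining terms sum to
$$
O_\prec(p^5N^{-1/2}\rho N)=O_\prec(p^5\delta)=o(1),
$$
uniformly in $s$.

Choose $\chi$ with values in $[0,1]$, equal to zero below $\Xi_0$ and to one above $\Xi_0+1$. The Gaussian bound then shows that $\Xi\le\Xi_0+1$ with probability tending to one for the original noise. On this event, for large $J$,
$$
\rho(\|Z-2U\|^2-\mu)\le\|M\|-2\le2(e^3J)^{1/p}-2\le J^{-1/21}.\qquad∎
$$
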